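\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\mL{\mathcal L}
\def\mS{\mathcal S}
\def\mR{\mathbb R}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ol{\overline}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A Short Proof of Global Efficiency for\\ Distributed Least Squares Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short proof of the main theorem of \citet{zhu}. The theorem says that the Hessian-weighted average of $K$ local estimators is as efficient as the estimator computed from all $N$ observations, provided that $K=o(\sqrt N)$. We bound the distance between the two estimators, deterministically, by a multiple of the average squared local score. The mean of that quantity is of order $K/N$, so no rate, bias or expansion of a local estimator is needed. For bounded $K$, the proof uses the original conditions only. For unbounded $K$, we show that the theorem as printed is false, even for identically distributed data. The same proof covers the whole range $K=o(\sqrt N)$ once the conditions are uniform over workers and two first moments are replaced by second moments. No lower moment suffices.

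\medskip
\noindent{\bf KEY WORDS:} Distributed System; Least Squares Approximation; Strong Convexity; Moment Conditions.
\end{abstract}

\section{Introduction}

When a dataset outgrows one machine, it is spread over $K$ workers that report to a master. Messages between machines are slow. One therefore wants an estimator that needs one message per worker and yet matches the global estimator, computed from all $N$ observations. The distributed least squares approximation (DLSA) of \citet{zhu}, hereafter ZLW, is such a method. Each worker reports the minimizer of its loss and the Hessian at that point. The master averages the minimizers with the Hessians as weights. The main result of ZLW, their Theorem 1, states that this average has the same normal limit as the global estimator whenever the mean local sample size $n=N/K$ satisfies $n/\sqrt N\to\infty$. The covariate distribution may differ between workers.

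Earlier proofs of such results fall into two groups. The first group keeps $K$ fixed or lets it grow slowly. \citet{linzeng} treated inverse-variance weighting in meta-analysis. \citet{linxi} studied the same estimator as ZLW, in the language of estimating equations, for $K=O(n^\gamma)$ with $\gamma<1/3$. The second group reaches $K=o(\sqrt N)$ through a finer analysis of the local estimators. \citet{zhang} bounded their bias and variance for the unweighted average, using eighth moments. \citet{gu} treated sandwich weights under heterogeneity, for convex losses. \citet{guerre} treated general estimated weights, assuming eighth moments for the estimators and the weights.

The proof of ZLW belongs to the second group. It takes a $\sqrt n$ rate for every local estimator and expands each one to second order to isolate its bias. It then expands every Hessian weight, bounds the cross terms, and shows that the total weight converges. Along the way, $K$ remainders are added, each of which has been bounded in probability only for one worker at a time. This step needs justification when $K$ diverges.

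We avoid the analysis of individual estimators. The argument has three steps.
\begin{itemize}
\item[(1)] With high probability, all local losses are strongly convex and have Lipschitz Hessians on one fixed ball.
\item[(2)] On this event, the distance between the DLSA estimator and the global estimator is at most a constant times the loss that is saved by letting each worker fit its own parameter.
\item[(3)] The saving is at most a constant times the average squared local score at the true parameter, whose mean is known exactly.
\end{itemize}
The closest earlier work is \citet{linxi}, from which we take the linearization of each local score at the local estimator. An event like that in step (1) is used by \citet{zhang}, and the inequality behind step (3) goes back to \citet{polyak}. The simplification comes from passing through the saved loss, which controls all $K+1$ minimizers at once.

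To state the contribution plainly, the printed theorem cannot be proved in full, because it is false for unbounded $K$. First, we prove it with no added hypothesis when $K$ is bounded. Second, the same proof gives its full conclusion, for all $K=o(\sqrt N)$ and heterogeneous workers, under a uniform second moment condition. Third, we construct a counterexample to the printed statement for every unbounded growth of $K$. It also shows that the added moment condition cannot be lowered.

Section 2 gives the setting and the main theorem. Section 3 determines which moments are needed for a given number of workers. Section 4 is a short discussion. The proofs are in the Appendix, where A.1 and A.2 contain the entire proof of the main theorem.

\section{Global efficiency on distributed systems}

\subsection{Model and Notations}

We use the setting of ZLW. The observations $Z_i=(X_i^\top,Y_i)^\top$, $1\le i\le N$, are independent. Worker $k$ holds those with $i\in\mS_k$. The sizes $n_k=|\mS_k|$ satisfy $c_1n\le n_k\le c_2n$ for positive constants $c_1$ and $c_2$. Put $\alpha_k=n_k/N$. For a twice differentiable loss $\mL(\theta;Z)$ on $\Theta\subset\mR^p$, with $p$ fixed, the local and global losses are
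\[
\mL_k(\theta)=\frac1{n_k}\sum_{i\in\mS_k}\mL(\theta;Z_i),\qquad
\mL(\theta)=\sum_{k=1}^K\alpha_k\mL_k(\theta).
\]
Let $\wh\theta_k$ and $\wh\theta$ be their minimizers over $\Theta$, and let $\theta_0$ be the true value. The model of ZLW (their Section 2.1) includes the hypothesis
\begin{equation}\label{global}
\sqrt N(\wh\theta-\theta_0)\to_d N(0,\Sigma).
\end{equation}
It also includes the analogous hypothesis for each $\wh\theta_k$, which we do not use. With $H_k=\nabla^2\mL_k(\wh\theta_k)$, the weighted least squares estimator (WLSE) is
\begin{equation}\label{wlse}
\wt\theta=\Big(\sum_k\alpha_kH_k\Big)^{-1}\sum_k\alpha_kH_k\wh\theta_k .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B(\delta)$ for the closed ball of radius $\delta$ about $\theta_0$, and $A\succeq A'$ when $A-A'$ is positive semidefinite.

\subsection{A Deterministic Bound and Asymptotic Normality}

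The conditions of ZLW are the following.
\begin{itemize}
\item[(C1)] {\sc (Parameter Space)} $\Theta$ is compact and convex, with $\theta_0$ as an interior point.
\item[(C2)] {\sc (Local Distributions)} The observations on worker $k$ have a common law $P_k$, with expectation $E_k$.
\item[(C3)] {\sc (Identifiability)} $E_k\nabla\mL(\theta_0;Z)=0$ for all $k$. For each $\delta>0$ there is an $\epsilon>0$ such that, with probability tending to one, $\mL_k(\theta)\ge\mL_k(\theta_0)+\epsilon$ for all $k\le K$ and all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\delta$.
\item[(C4)] {\sc (Local Convexity)} For each $k$, the matrix
\[
\Omega_k=E_k\{\nabla\mL(\theta_0;Z)\nabla\mL(\theta_0;Z)^\top\}=E_k\nabla^2\mL(\theta_0;Z)
\]
is nonsingular.
\item[(C5)] {\sc (Smoothness)} On some ball $B(\delta_0)\subset\Theta$, the third partial derivatives of $\mL(\cdot\,;Z)$ exist and are bounded in absolute value by functions $M_{ijl}(Z)$ with $E_kM_{ijl}<\infty$ for all $k$.
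\end{itemize}
ZLW display the identity in (C4) with a generic $\theta$. We read it throughout at $\theta_0$, which is where they use it. At other points it fails even for linear regression.

Put $M=\sum_{i,j,l}M_{ijl}$ and $W(Z)=\|\nabla^2\mL(\theta_0;Z)\|+M(Z)$. Conditions (C4) and (C5) give $E_kW<\infty$ for each $k$. For unbounded $K$ we use the following strengthening.
\begin{itemize}
\item[(U)] {\sc (Uniformity)} The eigenvalues of $\Omega_k$ are bounded away from zero and $E_kW^2$ is bounded, uniformly over workers.
\end{itemize}
Under (U), the laws $P_k$ may also vary with $N$, as long as the bounds do not. Conditions of this kind, with at least as many moments, are imposed by \citet{zhang} and \citet{gu}. The proof of ZLW also relies on such a condition tacitly. It uses $\nabla^2\mL_k(\theta_0)-\Omega_k=O_p(n_k^{-1/2})$, a rate that presupposes second moments, and it applies its bounds to all workers simultaneously.

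The core of our proof involves no probability. Define the saved loss
\[
\Delta=\mL(\wh\theta)-\sum_k\alpha_k\mL_k(\wh\theta_k).
\]

\begin{proposition}\label{prop}
Suppose that $\wh\theta,\wh\theta_1,\dots,\wh\theta_K$ are interior points of a ball $B(\delta)\subset\Theta$. Suppose that on this ball every $\nabla^2\mL_k$ is $\Lambda$-Lipschitz and satisfies $\nabla^2\mL_k\succeq\lambda I$, where $\lambda>0$. Then
\[
\|\wt\theta-\wh\theta\|\le\frac{\Lambda}{\lambda^2}\,\Delta
\le\frac{\Lambda}{2\lambda^3}\sum_k\alpha_k\|\nabla\mL_k(\theta_0)\|^2 .
\]
\end{proposition}

The proof is in Appendix A.1. For a negative log-likelihood, $2N\Delta$ is the likelihood ratio statistic for testing that all workers share one parameter. That test has $p(K-1)$ degrees of freedom, which explains the order $K/N$ in the next theorem.

\begin{theorem}\label{main}
{\sc (Global Asymptotic Normality)} In the model of Section 2.1, assume (C1)--(C5) and $n/\sqrt N\to\infty$. If $K$ is unbounded, assume also (U). Then
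\[
\wt\theta-\wh\theta=O_p(K/N)
\qquad\text{and}\qquad
\sqrt N(\wt\theta-\theta_0)\to_d N(0,\Sigma).
\]
\end{theorem}

The proof is in Appendix A.2. Its only probabilistic tools are the weak law of large numbers, the inequalities of Markov and Chebyshev, and Slutsky's theorem.

\begin{remark}\label{rem}
Hypothesis \eqref{global} enters only in the last line of the proof, and it amounts to the ordinary central limit theorem for the scores. To be precise, put $\ol\Omega=\sum_k\alpha_k\Omega_k$ and $V=-\sqrt N\,\ol\Omega^{-1}\nabla\mL(\theta_0)$. This is a sum of independent centered vectors, with covariance $\ol\Omega^{-1}$. Without using \eqref{global}, Appendix A.3 shows that
\[
\sqrt N(\wt\theta-\theta_0)=V+o_p(1).
\]
So \eqref{global} may be replaced by Lindeberg's condition and $\ol\Omega^{-1}\to\Sigma$. Under (U) the remainder is $O_p(K/\sqrt N)$. This recovers Proposition 1 of ZLW in the range $K=o(\sqrt N)$.
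\end{remark}

\section{Moments and the number of workers}

This section is not needed for the proof of Theorem \ref{main}. It explains why a hypothesis had to be added. Note that $n/\sqrt N\to\infty$ is the same as $K/n\to0$.

\begin{theorem}\label{sharp}
{\sc (Moment Threshold)} Let $1\le r<2$ and $K/n\to0$.
\begin{itemize}
\item[a.] {\sc (Sufficiency)} Suppose that $K=O(n^{r-1})$. Then Theorem \ref{main} remains true if the bound on $E_kW^2$ in (U) is replaced by uniform integrability of $W^r$ over the workers.
\item[b.] {\sc (Necessity)} Take any sequence of designs with $n_k=n$ along which $K/n^{r-1}$ is unbounded. Then there are a loss and a law, common to all observations and not depending on $N$, with the following properties. Conditions (C1)--(C5) hold, $EW^r<\infty$, and $\sqrt N(\wh\theta-\theta_0)$ and $\sqrt n(\wh\theta_k-\theta_0)$ are asymptotically standard normal. However, $\sqrt N(\wt\theta-\theta_0)$ is not bounded in probability.
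\end{itemize}
\end{theorem}

The proof is in Appendix B. Take $r=1$ in part (b). Together with Theorem \ref{main}, it shows that for equal local sample sizes the printed hypotheses guarantee the conclusion if and only if $K$ is bounded. Next, take $K=\lfloor n/\log n\rfloor$. Then part (b) shows that no exponent below $2$ can be used in (U). Since the workers in the example have the same law, uniformity alone does not repair the statement.

The example is built so that a single rare observation moves one local minimizer by a small distance $d$. This shifts $\wt\theta$ by about $d/K$, which is far larger than $N^{-1/2}$ when $d$ tends to zero slowly.

\section{Concluding remarks}

The efficiency of the DLSA estimator follows from one deterministic inequality and one variance computation. The condition $K=o(\sqrt N)$ is used twice. It makes the distance $K/N$ negligible, and it lets Chebyshev's inequality control all workers together.

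Two topics are left aside. First, the loss in our counterexample is allowed by the conditions of ZLW, but it is neither convex nor a negative log-likelihood. Fewer moments may suffice under such extra structure. Second, we have not revisited the multi-step and shrinkage estimators of ZLW. Their shrinkage results are derived from their Theorem 1, so for unbounded $K$ those derivations also need a condition such as (U).

\appendix
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix A.1: Proof of Proposition \ref{prop}}

The minimizers are interior, so $\nabla\mL_k(\wh\theta_k)=0$ and $\sum_k\alpha_k\nabla\mL_k(\wh\theta)=0$. Hence \eqref{wlse} gives
\[
\Big(\sum_k\alpha_kH_k\Big)(\wt\theta-\wh\theta)
=\sum_k\alpha_k\Big\{\nabla\mL_k(\wh\theta)-\nabla\mL_k(\wh\theta_k)-H_k(\wh\theta-\wh\theta_k)\Big\}.
\]
Since $\nabla^2\mL_k$ is $\Lambda$-Lipschitz, the term in braces has norm at most $\frac\Lambda2\|\wh\theta-\wh\theta_k\|^2$. Since $\nabla^2\mL_k\succeq\lambda I$, Taylor's formula at $\wh\theta_k$ gives $\frac\lambda2\|\wh\theta-\wh\theta_k\|^2\le\mL_k(\wh\theta)-\mL_k(\wh\theta_k)$. As $\sum_k\alpha_kH_k\succeq\lambda I$, we obtain $\lambda\|\wt\theta-\wh\theta\|\le(\Lambda/\lambda)\Delta$. This is the first inequality.

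For the second, put $t_k=\|\wh\theta_k-\theta_0\|$. Taylor's formula at $\theta_0$ gives
\[
\mL_k(\theta_0)-\mL_k(\wh\theta_k)\le\|\nabla\mL_k(\theta_0)\|\,t_k-\frac\lambda2t_k^2\le\frac{\|\nabla\mL_k(\theta_0)\|^2}{2\lambda}.
\]
Average with the weights $\alpha_k$ and use $\mL(\wh\theta)\le\mL(\theta_0)$. \qed

\subsection*{Appendix A.2: Proof of Theorem \ref{main}}

{\sc Step 1. Proposition \ref{prop} applies.}
Choose $\lambda,\Lambda>0$ with $\Omega_k\succeq3\lambda I$ and $E_kW\le\Lambda/2$ for all $k$. This is possible by (C4) and (C5) if $K$ is bounded, and by (U) otherwise. Let $\xi(Z)$ be either $M(Z)$ or an entry of $\nabla^2\mL(\theta_0;Z)$, so that $|\xi|\le W$. Let $\ol\xi_k$ be its average on worker $k$. For every $\eta>0$,
\begin{equation}\label{lln}
\sum_{k=1}^KP\big(|\ol\xi_k-E_k\xi|>\eta\big)\to0 .
\end{equation}
For bounded $K$ this is the weak law of large numbers. Under (U), Chebyshev's inequality bounds the sum by $\sum_kE_kW^2/(n_k\eta^2)=O(K/n)$.

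Thus, with probability tending to one, $\ol M_k\le\Lambda$ and $\nabla^2\mL_k(\theta_0)\succeq2\lambda I$ for all $k$. Put $\delta=\min(\delta_0,\lambda/\Lambda)$. By (C5) and the mean value theorem, every $\nabla^2\mL_k$ is then $\Lambda$-Lipschitz on $B(\delta)$, and so $\nabla^2\mL_k\succeq\lambda I$ there. By (C3), with probability tending to one, every $\mL_k$, and hence also $\mL$, exceeds its value at $\theta_0$ whenever $\|\theta-\theta_0\|\ge\delta$. All the minimizers are then interior to $B(\delta)$.

{\sc Step 2. The bound is small.}
The scores on worker $k$ are independent and centered, with covariance $\Omega_k$. Therefore
\[
E\sum_k\alpha_k\|\nabla\mL_k(\theta_0)\|^2=\frac1N\sum_k\tr\Omega_k\le\frac{p\Lambda K}{N}.
\]
Markov's inequality and Proposition \ref{prop} give $\wt\theta-\wh\theta=O_p(K/N)$. Since $K/\sqrt N=\sqrt N/n\to0$, the limit law follows from \eqref{global} and Slutsky's theorem. \qed

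\subsection*{Appendix A.3: Proof of Remark \ref{rem}}

On the event of Step 1 we have $\nabla\mL(\theta_0)=-A(\wh\theta-\theta_0)$, where $A\succeq\lambda I$ is the average of $\nabla^2\mL$ over the segment from $\theta_0$ to $\wh\theta$. Since $E\|\nabla\mL(\theta_0)\|^2=\tr\ol\Omega/N$, it follows that $\wh\theta-\theta_0=O_p(N^{-1/2})$. Moreover,
\begin{gather*}
\sqrt N(\wh\theta-\theta_0)-V=\ol\Omega^{-1}(\ol\Omega-A)\sqrt N(\wh\theta-\theta_0),\\
\|\ol\Omega-A\|\le\|\ol\Omega-\nabla^2\mL(\theta_0)\|+\Lambda\|\wh\theta-\theta_0\|.
\end{gather*}
The last bound is $o_p(1)$ by \eqref{lln}. Under (U) it is $O_p(N^{-1/2})$ by Chebyshev's inequality. It remains to add $\sqrt N(\wt\theta-\wh\theta)=O_p(K/\sqrt N)$. \qed

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\subsection*{Appendix B.1: Proof of Theorem \ref{sharp}(a)}

The constants $\lambda$ and $\Lambda$ exist as before, so only \eqref{lln} has to be checked. Write $\xi=\xi I(W\le n)+\xi I(W>n)$. Chebyshev's inequality for the first part and Markov's inequality for the second give
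\[
P\big(|\ol\xi_k-E_k\xi|>\eta\big)\le C\,E_k\min(W^2/n,\,W),
\]
where $C$ depends only on $\eta$ and $c_1$. Now $\min(W^2/n,W)\le(W^2/n)^{r-1}W^{2-r}=n^{1-r}W^r$. Hence, for any $T>0$,
\[
n^{r-1}E_k\min(W^2/n,\,W)\le T^2n^{r-2}+E_k\{W^rI(W>T)\}.
\]
Let $n\to\infty$ and then $T\to\infty$. Each of the $K=O(n^{r-1})$ terms in \eqref{lln} is $o(n^{1-r})$, uniformly in $k$. \qed

\subsection*{Appendix B.2: Proof of Theorem \ref{sharp}(b)}

{\sc Step 1. The model.}
Take $\Theta=[-1,1]$ and $\theta_0=0$. Fix a smooth function $\phi$ that vanishes outside $(1,5)$, equals $(u-3)^2-2$ for $u\in[2,4]$, and takes values in $[-1,0]$ outside $(2,4)$. Put $d_j=6^{-j}$ and $N_0=1$. Since $K/n^{r-1}$ is unbounded and $K/n\to0$, we can choose a subsequence of designs $(n_j,K_j)$, $j\ge1$, with $N_j=n_jK_j$, such that
\begin{equation}\label{sub}
n_j^{r-1}/K_j\le d_j^3,\qquad N_{j-1}K_j/n_j\le d_j^3 .
\end{equation}
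In this proof the subscript on $n_j$ indexes the design. By \eqref{sub}, $K_j\ge216^j$ and $N_j\ge216^jN_{j-1}$.

Let $P(X=j)=1/N_j$ for $j\ge1$, and put the remaining mass at $0$. Let $Y$ be standard normal and independent of $X$. Define
\[
\mL(\theta;Z)=\frac{\theta^2}2-Y\theta+\psi_X(\theta),\qquad
\psi_0=0,\qquad \psi_j(\theta)=6n_jd_j^2\,\phi(\theta/d_j).
\]
The function $\psi_j$ vanishes outside $(d_j,5d_j)$, and these intervals are disjoint. Also $\psi_j(\theta)\ge-12n_j\theta^2$.

At $\theta=0$ the loss and its first two derivatives are $0$, $-Y$ and $1$. So (C1), (C2), (C4) and the first part of (C3) hold, with $\Omega_k=1$. Put $c=6\sup|\phi'''|$. In (C5) we may take $M=cn_j/d_j$ when $X=j\ge1$, and $M=0$ when $X=0$. Then $W=1+M$, and by \eqref{sub},
\[
EM^r=c^r\sum_j\frac{n_j^{r-1}}{K_jd_j^r}\le c^r\sum_jd_j^{3-r}<\infty .
\]

{\sc Step 2. The remaining hypotheses.}
Consider any design $(n,K)$. Let $\ol Y_k$ be the mean of $Y$ on worker $k$, and let $\ol Y$ be the overall mean. Let $\pi_{kl}$ be the fraction of observations on worker $k$ with $X=l$. Let $F_j$ be the event that $|\ol Y_k|\le d_j/8$ and $\pi_{kl}\le2/N_l$ for all $k\le K$ and $1\le l<j$. By Chebyshev's inequality,
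\begin{equation}\label{F}
P(F_j^c)\le\frac Kn\Big(\frac{64}{d_j^2}+\sum_{1\le l<j}N_l\Big)\le\frac Kn\Big(\frac{64}{d_j^2}+2N_{j-1}\Big).
\end{equation}
Define
\[
G_{kj}(\theta)=\frac{\theta^2}2-\ol Y_k\theta+\sum_{1\le l<j}\pi_{kl}\psi_l(\theta).
\]
At most one term of the sum is nonzero, and on $F_j$ that term is at least $-24\theta^2/K_l\ge-\theta^2/9$. Since $\frac12-\frac18-\frac19>\frac14$, on $F_j$ we have
\begin{equation}\label{G}
G_{kj}(\theta)\ge\frac{\theta^2}4\ \text{ if }|\theta|\ge d_j,\qquad
G_{kj}(\theta)=\frac{\theta^2}2-\ol Y_k\theta\ \text{ if }|\theta|\le5d_j .
\end{equation}

Given $\delta>0$, fix $j$ with $5d_j\le\delta$. Then $\mL_k(\theta)=G_{kj}(\theta)$ for $|\theta|\ge\delta$. By \eqref{F}, $P(F_j)\to1$ along the whole sequence of designs. So (C3) holds with $\epsilon=\delta^2/4$.

It follows that $\wh\theta\to_p0$. As $|\psi_X'(\theta)|\le M\theta^2/2$ and $EM<\infty$, the equation $\mL'(\wh\theta)=0$ gives $\ol Y=\wh\theta\{1+o_p(1)\}$. Hence $\sqrt N\,\wh\theta\to_dN(0,1)$. The same argument gives $\sqrt n\,\wh\theta_k\to_dN(0,1)$.

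{\sc Step 3. Failure of the WLSE.}
Now use the design $(n_j,K_j)$ and let $j\to\infty$. By \eqref{sub} and \eqref{F}, $P(F_j^c)\le64d_j+2d_j^3\to0$. Let $D_j$ be the event that exactly one observation has $X=j$ and none has $X>j$. Since $N_j\sum_{l>j}1/N_l\to0$,
\[
P(D_j)=\Big(1-\sum_{l\ge j}\frac1{N_l}\Big)^{N_j-1}\to e^{-1}.
\]

Work on $D_j\cap F_j$. By \eqref{G}, the unique minimizer of $G_{kj}$ is $\ol Y_k$, and $G_{kj}\ge-d_j^2/128$. A worker without the exceptional observation has $\mL_k=G_{kj}$, so $\wh\theta_k=\ol Y_k$ and $H_k=1$. The remaining worker has $\mL_k(\theta)=G_{kj}(\theta)+6d_j^2\phi(\theta/d_j)$. Outside $(2d_j,4d_j)$ this exceeds $-7d_j^2$, whereas
\[
\mL_k(3d_j)\le\Big(\frac92+\frac38-12\Big)d_j^2<-7d_j^2 .
\]
Its minimizer therefore lies in $(2d_j,4d_j)$, where $\mL_k'(\theta)=13\theta-\ol Y_k-36d_j$. So for this worker $H_k=13$ and $H_k\wh\theta_k=\ol Y_k+36d_j$. Substituting in \eqref{wlse} gives
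\[
\sqrt{N_j}\,\wt\theta=\frac{K_j}{K_j+12}\Big(\sqrt{N_j}\,\ol Y+36\,d_j\sqrt{n_j/K_j}\Big).
\]
Here $\sqrt{N_j}\,\ol Y$ is standard normal, while $d_j\sqrt{n_j/K_j}\ge d_j^{-1/2}\to\infty$ by \eqref{sub}. Since $P(D_j\cap F_j)\to e^{-1}$, the sequence $\sqrt N(\wt\theta-\theta_0)$ is not bounded in probability. \qed

\end{document}
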